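\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bfbeta}{\boldsymbol{\beta}}
\newcommand{\bcorr}{\boldsymbol{\beta}_{\mathrm{corr}}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfXs}{\mathbf{X}^*}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfS}{\boldsymbol{\Sigma}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
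\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}

\title{Sharp ceilings for naive and bias-corrected Cox regression with AI-extracted covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Cox model fitted to AI-extracted covariates can be corrected by multiplying its coefficients by a matrix that the data vendor supplies.
This treats the naive coefficient as a linear function of the true one, and hence as unbounded.
We determine which values it can actually take.
For additive error with cumulant generating function $K$ and event fraction $q$, the attainable limits are exactly the vectors $\bfb$ with $\bfb^\top\nabla K(\bfb)<1+w$, where $we^{1+w}=(1-q)/q$.
The bound holds in every dimension and for every covariate distribution, outcome model and censoring mechanism.
With Gaussian error and complete follow-up, it says that the hazard ratio per error standard deviation is less than $e$.
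For one covariate and complete follow-up, we also find the exact set of attainable pairs of true and naive coefficients.
Under Gaussian calibration, we bound the bias left by the matrix correction from both sides, using only the reported residual covariance.
Finally, a data-processing inequality gives the exact ceiling for a binary covariate and shows that non-differential errors in event times cannot raise a positive single-covariate coefficient.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Researchers who buy AI-extracted clinical data seldom see the records against which the extraction was validated.
\citet{sondhi2026} proposed that the vendor instead release a calibration slope matrix $\bfB$ and a residual covariance $\bfS$.
The researcher converts the naive Cox coefficient $\bfbeta^*$ into $\bcorr=(\bfB^\top)^{-1}\bfbeta^*$.
The remaining bias, called the regression calibration (RC) residual, is bounded there up to an unknown constant in the limit of accurate extraction.

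The correction rests on the approximation $\bfbeta^*\approx\bfB^\top\bfbeta$.
Taken literally, this says that a strong enough true effect can produce any naive coefficient, so that no Cox output could ever contradict the vendor's report.
We ask whether that is so:
\begin{quote}
\emph{Given how the extractor errs, which values can the naive and corrected Cox coefficients take, and how close to the true coefficient can they come?}
\end{quote}

We give four answers, none of which requires the error to be small.
First, the naive coefficient has a ceiling that does not depend on the true effect.
For additive error we find its exact range (Theorem~\ref{thm:ceiling}), and for symmetric error we express the ceiling through the reported summaries (Corollary~\ref{cor:report}).
Second, we find the least attenuation that a given error law can cause, over all distributions of a scalar covariate (Theorem~\ref{thm:envelope}).
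Third, for jointly Gaussian true and extracted covariates, we replace the unknown constant by explicit upper and lower bounds on the RC residual (Theorem~\ref{thm:gauss}).
Fourth, for a class of extractors that includes all binary ones, the exact ceiling is the coefficient of a Cox regression that the vendor can run without outcome data (Theorem~\ref{thm:order}).

Section~\ref{sec:related} describes earlier work.
Section~\ref{sec:main} states the results, Section~\ref{sec:numerical} evaluates them in examples, and Section~\ref{sec:discussion} discusses their use and limitations.
The proofs are in Appendices~\ref{app:ceiling}--\ref{app:order}.

\subsection*{Generalizable Insights about Machine Learning in the Context of Healthcare}

\begin{enumerate}
\item An extraction pipeline limits the hazard ratios that can be observed through it. A hazard ratio above the limit is evidence against the error model. One possible cause is that the extractor has read the outcome.
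\item A calibration slope near one does not certify that the bias is small. Part of the bias depends on the absolute size of the error on the log-hazard scale, and it persists however variable the covariate is.
\end{enumerate}

\section{Related Work}
\label{sec:related}

\paragraph{Attenuation in Cox models.}
\citet{prentice1982} derived the hazard induced by a mismeasured covariate.
The closest precursor of our question is \citet{hughes1993}, who evaluated the relation between naive and true coefficients numerically under normality and found that attenuation worsens as the effect grows.
\citet{kong1999} gave a small-error bias adjustment.
\citet{liryan2004} proved shrinkage toward zero under independence conditions and gave counterexamples without them.
\citet{struthers1986} and \citet{bretagnolle1988} studied the direction of the bias caused by an omitted covariate, and \citet{bifenzi2026} provide recent simulations.
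To our knowledge, neither a ceiling nor a sharp minimum attenuation valid for all covariate distributions has been given.
A ceiling is familiar in probit regression with Gaussian calibration error, where the attenuated slope has a closed form \citep{carroll1984}.
No such formula is available for the partial likelihood.

\paragraph{Regression calibration and corrected scores.}
Regression calibration is known to be inconsistent for the Cox model \citep{wang1997,xie2001}.
\citet{sondhi2026} bounds its residual by $O(\|\bfbeta\|\,\|\bfS\|^{1/2})$, with a constant depending on the covariate, hazard and censoring distributions.
We borrow two facts from this area.
The effect of additive error on the population score, equation~\eqref{eq:additive} below, is the basis of the corrected score of \citet{nakamura1992}.
The proportionality of fitted and true coefficients under Gaussian designs is an instance of the principle of \citet{liduan1989}.

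\paragraph{Errors in event times.}
\citet{korn2010} and \citet{oh2018} examined the bias caused by mistimed events under particular error models.
\citet{akhmedov2026} computes the limiting coefficient when a covariate is contaminated by follow-up time, which is a differential error and lies outside our assumptions.
Theorem~\ref{thm:order} allows an arbitrary non-differential corruption of the event time.
Its proof adapts the Neyman--Pearson argument and uses the positive stable representation of \citet{hougaard1986}.

\section{The Range of the Naive and Corrected Estimators}
\label{sec:main}

\subsection{Setup and Notation}

Let $\bfX,\bfXs\in\R^p$ be the true and extracted covariates.
Let $T$ be the event time, $C$ the censoring time, $Y=\min(T,C)$ and $\Delta=\ind(T\le C)$.
The event fraction is $q=\Prob(\Delta=1)>0$, and \emph{complete follow-up} means $C=\infty$.
For any covariate vector $\bfV$, the population partial-likelihood score is
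\[
\bfu_{V}(\bfb)=\E\bigl[\Delta\{\bfV-\bar{\bfV}(\bfb,Y)\}\bigr],
\qquad
\bar{\bfV}(\bfb,t)=\frac{\E[\bfV e^{\bfb^\top\bfV}\ind(Y\ge t)]}{\E[e^{\bfb^\top\bfV}\ind(Y\ge t)]}.
\]
The naive coefficient $\bfbeta^*$ is a zero of $\bfu_{X^*}$; it is the large-sample target of standard Cox software \citep{struthers1986}.
The vendor's summaries and the corrected coefficient are
\[
\bfB=\Cov(\bfX,\bfXs)\Var(\bfXs)^{-1},\qquad
\bfS=\Var(\bfX-\bfB\bfXs),\qquad
\bcorr=(\bfB^\top)^{-1}\bfbeta^*.
\]

\paragraph{Working assumptions.}
We always assume (B1) and (B2). The other two conditions apply only where stated.
\begin{enumerate}
\item[(B1)] \emph{Moments}: $(\bfX,\bfXs)$ has an everywhere finite moment generating function, and $\Var(\bfXs)$ is nonsingular.
\item[(B2)] \emph{Non-differential error}: $\bfXs\perp(Y,\Delta)\mid\bfX$.
\item[(B3)] \emph{Additive error}: $\bfXs=\mathbf{g}(\bfX)+\bfU$ for some function $\mathbf g$, where $\bfU$ has mean zero and is independent of $(\bfX,Y,\Delta)$. Its coordinates may be dependent, and some may be zero.
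\item[(B4)] \emph{Cox model with independent censoring}: $\Lambda_0(T)=\cE e^{-\bfbeta^\top\bfX}$, where $\Lambda_0$ is an increasing bijection of $[0,\infty)$, $\cE$ is standard exponential, and $\cE$, $C$ and $(\bfX,\bfXs)$ are independent.
\end{enumerate}
Under (B3) we write
\[
K(\bfb)=\log\E e^{\bfb^\top\bfU},\qquad J(\bfb)=\bfb^\top\nabla K(\bfb).
\]
For Gaussian error, $J(\bfb)=\Var(\bfb^\top\bfU)$.
Factoring the risk-set expectations gives
\begin{equation}
\bfu_{X^*}(\bfb)=\bfu_{g(X)}(\bfb)-q\nabla K(\bfb).
\label{eq:additive}
\end{equation}

\subsection{A Universal Ceiling}

Define
\[
\omega(q)=1+w,\qquad\text{where $w\ge0$ solves}\quad we^{1+w}=\frac{1-q}{q}.
\]
Thus $w$ is a value of the Lambert function, $\omega(1)=1$, and $\omega(q)\sim\log(1/q)$ as $q\to0$.

\begin{theorem}[Range of the naive coefficient]
\label{thm:ceiling}
\leavevmode
\begin{enumerate}
\item[(a)] Let $P_{\mathbf x}$ be the law of $\bfXs$ given $\bfX=\mathbf x$, and let $\tilde P_{\mathbf x}$ be this law reweighted by $\exp(\bfbeta^{*\top}\bfXs)$. Then, with $\KL$ the Kullback--Leibler divergence,
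\[
\E\bigl[\KL(P_{\bfX}\|\tilde P_{\bfX})\mid\Delta=1\bigr]+\operatorname{ess\,inf}\KL(\tilde P_{\bfX}\|P_{\bfX})<\omega(q).
\]
Under (B3), this is the inequality
\begin{equation}
J(\bfbeta^*)<\omega(q).
\label{eq:ceiling}
\end{equation}
\item[(b)] Conversely, fix the law of $\bfU$, a fraction $q\in(0,1]$, and any $\bfb$ with $J(\bfb)<\omega(q)$. There is a model satisfying (B3) and (B4), with $\bfXs=\bfX+\bfU$, bounded $\bfX$, constant $C\le\infty$ and event fraction $q$, in which $\bfbeta^*=\bfb$.
\end{enumerate}
\end{theorem}

Part (a) needs neither proportional hazards, linear calibration nor independent censoring.
Its source is a property of the partial likelihood itself (Lemma~\ref{lem:scale}): the derivative of the log partial likelihood with respect to the logarithm of the scale of the coefficients is less than $\omega(q)$ per event.
Additive error lowers that derivative by $J(\bfb)$ per event, and at the fitted coefficient the derivative must vanish.

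For symmetric errors, the ceiling can be computed from the summaries that \citet{sondhi2026} asks vendors to report.

\begin{corollary}[The ceiling from summary statistics]
\label{cor:report}
Assume (B3) with $\mathbf g$ affine, and let $\bfB$ and $\bfS$ be nonsingular. Put
\[
Q=\bcorr^\top\bigl[\bfS^{-1}+\{\bfB\Var(\bfXs)\bfB^\top\}^{-1}\bigr]^{-1}\bcorr .
\]
If $\bfU$ is Gaussian, then $Q<\omega(q)$.
If $\bfU$ is symmetric about zero, then $\sqrt Q\tanh\sqrt Q<\omega(q)$.
Both bounds are sharp for every $q$.
\end{corollary}

The corrected coefficient therefore stays inside a fixed ellipsoid, wherever the true coefficient lies.

\subsection{The Least Possible Attenuation}

The ceiling concerns very strong effects.
The next result gives the corresponding restriction at every effect size.
With $\psi$ the digamma function, let
\[
\Psi(\theta)=\theta\{\psi(1)-\psi(\theta)\}=1-\theta\{\psi(1+\theta)-\psi(1)\},\qquad 0<\theta<1 .
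\]
This function decreases from $1$ to $0$.

\begin{theorem}[Attainable pairs of true and naive coefficients]
\label{thm:envelope}
Let $p=1$ and assume (B3) and (B4), with $X^*=X+U$, with $X$ and $U$ nondegenerate, and with $\beta\ne0$. Then
\begin{equation}
0<\beta^*/\beta<1\qquad\text{and}\qquad qJ(\beta^*)<\Psi(\beta^*/\beta).
\label{eq:envelope}
\end{equation}
Conversely, for any such error law, every pair $(\beta,\beta^*)$ satisfying \eqref{eq:envelope} with $q=1$ occurs under complete follow-up for some Gaussian $X$.
\end{theorem}

With complete follow-up, it follows that
\[
|\beta|>\frac{|\beta^*|}{\Psi^{-1}\{J(\beta^*)\}} .
\]
The right side is the largest post-hoc correction, based on $\beta^*$ and the error law alone, that never overstates the true effect.
It diverges as $\beta^*$ approaches the ceiling.

\subsection{Two-Sided Bounds for the RC Residual}

When $(\bfX,\bfXs)$ is jointly Gaussian, linear calibration holds exactly.
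The RC residual is then controlled in every dimension by one number,
\[
v=\bfbeta^\top\bfS\bfbeta .
\]

\begin{theorem}[RC residual under Gaussian calibration]
\label{thm:gauss}
Assume (B4), with $(\bfX,\bfXs)$ jointly Gaussian, $\bfB$ nonsingular and $v>0$.
Then $\bcorr=\theta\bfbeta$ for a scalar $\theta\in(0,1)$ satisfying
\begin{equation}
\log\frac1\theta\;\le\;\theta v\;\le\;\frac{\psi(1)-\psi(q\theta)}{q}.
\label{eq:gauss}
\end{equation}
Under complete follow-up the right inequality is sharp for every $v$: the supremum of $\theta$ over such models solves $\theta v=\psi(1)-\psi(\theta)$.
\end{theorem}

Since $1-\theta\le\log(1/\theta)$ and $\Psi<1$, we obtain
\[
\|\bfbeta-\bcorr\|\le\frac{v}{1+v}\,\|\bfbeta\|
\qquad\text{and}\qquad
\bcorr^\top\bfS\,\bcorr<\frac1{q^2}.
\]
The first bound holds in any norm and has no unknown constant.
It is linear in $\bfS$, whereas the bound of \citet{sondhi2026}, proved under broader assumptions, is of order $\|\bfS\|^{1/2}$.
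This order cannot be improved.
With complete follow-up, \eqref{eq:gauss} gives $\theta v\le(1-\theta)\psi'(\theta)$, so that
\[
\{6/\pi^2-o(1)\}\,v\;\le\;1-\theta\;\le\;v\qquad(v\to0),
\]
uniformly over Gaussian designs.

\subsection{Binary Covariates and Extracted Outcomes}

Theorem~\ref{thm:ceiling}(a) applies to misclassification but need not be sharp for it.
For $p=1$ we can find the exact ceiling for a given joint law of $(X,X^*)$.
Call the extractor \emph{ordered} if, for every $b\ge0$,
\begin{equation}
x\longmapsto\frac{\E[X^*e^{bX^*}\mid X=x]}{\E[e^{bX^*}\mid X=x]}\quad\text{is nondecreasing.}
\label{eq:ordered}
\end{equation}
This holds under (B3) with $g$ nondecreasing.
It also holds for a binary covariate whenever sensitivity and specificity sum to at least one, which can always be arranged by relabeling.

The partial likelihood depends on times only through their order.
We therefore represent an event time by its population rank $R$, which is uniform on $(0,1)$.
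Fix the law of an independent censoring variable on this scale, and let $u_R$ be the resulting score for $X^*$.
Put $\beta^*(R)=\sup\{b:u_R(b)\ge0\}\in[-\infty,\infty]$; this is the zero of $u_R$ when one exists.
Let $R_\beta$ be the rank of the Cox event time $\cE e^{-\beta X}$.
Let $R_\infty$ be the rank obtained when subjects fail in decreasing order of $X$, with ties broken by $\cE$.

\begin{theorem}[Data-processing inequality]
\label{thm:order}
Let $p=1$ and let the extractor be ordered.
\begin{enumerate}
\item[(a)] If $0<\beta\le\infty$ and $R\perp X^*\mid R_\beta$, then $\beta^*(R)\le\beta^*(R_\beta)$.
\item[(b)] On $\beta>0$, the coefficient $\beta^*(R_\beta)$ is nonnegative and nondecreasing, and it tends to $\beta^\dagger:=\beta^*(R_\infty)$ as $\beta\to\infty$. Every outcome with $R\perp X^*\mid X$ has $\beta^*(R)\le\beta^\dagger$.
\end{enumerate}
\end{theorem}

The exact ceiling $\beta^\dagger$ comes from a Cox regression on $X^*$ in which the true covariate, in reverse order, plays the role of the survival time.
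Part (a) covers misdated, missed and spurious events, provided that the corruption depends only on the true event time.
Such outcome errors cannot offset the attenuation caused by covariate error.

\section{Numerical Illustrations}
\label{sec:numerical}

The values in this section are evaluations of the formulas above; no data are simulated.

\subsection{Gaussian Error}

Table~\ref{tab:ceiling} shows that the ceiling rises slowly as events become rare.

\begin{table}[ht]
\centering
\caption{Sharp ceiling for one covariate with Gaussian error of standard deviation $\sigma$.}
\label{tab:ceiling}
\begin{tabular}{@{}lcccccc@{}}
\toprule
Event fraction $q$ & 1 & 0.66 & 0.50 & 0.25 & 0.10 & 0.01\\
\midrule
$\omega(q)$ & 1.00 & 1.16 & 1.28 & 1.60 & 2.10 & 3.63\\
Ceiling on $\exp(|\beta^*|\sigma)$ & 2.72 & 2.94 & 3.10 & 3.55 & 4.26 & 6.72\\
\bottomrule
\end{tabular}
\end{table}

Suppose that follow-up is complete.
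Because $\Psi(1/2)=\log2$, a naive coefficient with $(\beta^*\sigma)^2\ge\log2$ is less than half the true one, for every covariate distribution.
In the setting of Theorem~\ref{thm:gauss}, the corrected coefficient recovers between 91\% and 95\% of the truth when $v=0.1$, and between 70\% and 80\% when $v=0.5$.

\subsection{A Binary Covariate}

Take prevalence $1/2$, sensitivity and specificity $0.8$, and complete follow-up.
The score equation for $h=\exp(\beta^\dagger)$ is
\[
\frac{h}{h+4}+\int_0^1\frac{h(1+4s)}{h(1+4s)+4+s}\,ds=1,
\]
which gives $h\approx2.57$.
No non-differential outcome produces a larger unadjusted hazard ratio.
Here $B=0.6$, so the corrected hazard ratio cannot exceed $h^{1/0.6}\approx4.8$.

\section{Discussion}
\label{sec:discussion}

The matrix correction inverts a linear approximation to a map that saturates.
Our results locate the saturation level and quantify the attenuation that occurs before it is reached.
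They also give the vendor's report a second use.
Without any validation outcomes, the researcher can compare $Q$ with its bound, or $\beta^*$ with $\beta^\dagger$.
A population value of $Q$ above the bound refutes the additive error model.
For an ordered extractor, $\beta^*>\beta^\dagger$ refutes non-differential error, independent censoring, or the transfer of the validation law to the study.

\paragraph{Limitations.}
All results concern population coefficients, so a formal test must also allow for sampling error in both samples.
The ceilings detect only gross violations, and a coefficient below them is no evidence that the error is non-differential.
Theorem~\ref{thm:ceiling} is sharp for additive error at every event fraction, but we prove sharpness in Theorems~\ref{thm:envelope} and~\ref{thm:gauss} only for complete follow-up.
We do not claim that the left inequality in \eqref{eq:gauss} is optimal.
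Theorems~\ref{thm:envelope} and~\ref{thm:order} treat one covariate and say nothing about individual coefficients in an adjusted model.

\newpage
\appendix

\section{Proofs of Theorem 1 and Corollary 1}
\label{app:ceiling}

\paragraph{Integrability and uniqueness.}
Let $\bfV$ have all exponential moments, and put $\eta=\bfb^\top\bfV$.
By Jensen's inequality, the $e^\eta$-weighted mean of $\|\bfV\|$ in the risk set at $t$ is at most
\[
\log\bigl\{\E[e^{\|\bfV\|+\eta}\mid Y\ge t]\;\E[e^{-\eta}\mid Y\ge t]\bigr\}\le c-2\log\Prob(Y\ge t),
\]
with $c$ locally bounded in $\bfb$.
The right side is integrable at $t=Y$, so all scores below are finite and continuous.
The derivative of a score is minus an average of weighted risk-set covariance matrices.
Under (B4), the covariate law in each risk set is equivalent to the original law.
In that case a score has at most one zero when $\Var(\bfV)$ is nonsingular.

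\begin{lemma}
\label{lem:scale}
Let $\eta$ be a real random variable with all exponential moments, having any joint law with $(Y,\Delta)$. Then $u_\eta(1)<q\,\omega(q)$.
\end{lemma}

\begin{proof}
\emph{Step 1: Passing to residuals.}
Define
\[
s(t)=\E[e^\eta\ind(Y\ge t)],\quad F(t)=\Prob(Y\le t,\Delta=1),\quad \Lambda(t)=\int_{[0,t]}\frac{dF}{s},\quad H=e^\eta\Lambda(Y).
\]
Fubini's theorem gives $\E H=q$ and $u_\eta(1)=\E[\eta(\Delta-H)]$.
The variable $\Delta\log\Lambda(Y)$ is integrable, because
\[
\log F(Y)-\log\E e^\eta\le\log\Lambda(Y)\le H-\eta
\qquad\text{and}\qquad \int\log F\,dF>-\infty .
\]

Let $\phi(t)$ be the average of $1+\log x$ over $[\Lambda(t-),\Lambda(t)]$, read as $1+\log\Lambda(t)$ at continuity points.
Then $\Lambda(t)\log\Lambda(t)=\int_{[0,t]}\phi\,d\Lambda$, with $0\log0=0$.
Moreover $\log\Lambda\le\phi\le1+\log\Lambda$, and the second inequality is strict at jumps.
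By Fubini's theorem again,
\[
\E[H\log\Lambda(Y)]=\int\phi\,s\,d\Lambda=\int\phi\,dF\le q+\E[\Delta\log\Lambda(Y)].
\]
Since $\log H=\eta+\log\Lambda(Y)$, we obtain
\begin{equation}
u_\eta(1)\le q+\E[(\Delta-H)\log H].
\label{eq:resid}
\end{equation}

\emph{Step 2: Maximizing the right side.}
Let $h=\E[H\mid\Delta=1]\in(0,1]$.
The functions $(1-x)\log x$ and $-x\log x$ are strictly concave.
If $h=1$, then $H=0$ on $\{\Delta=0\}$, and the last term in \eqref{eq:resid} is at most $0$.
Otherwise $q<1$ and $\E[H\mid\Delta=0]=q(1-h)/(1-q)$.
Put $z=(1-h)/h$ and apply Jensen's inequality for each value of $\Delta$:
\[
\frac{\E[(\Delta-H)\log H]}{q}\le\frac{z}{1+z}\log\frac{1-q}{qz}
=\frac{z}{1+z}\Bigl(1+w+\log\frac wz\Bigr)
\le\frac{z}{1+z}\Bigl(w+\frac wz\Bigr)=w .
\]
In both cases $u_\eta(1)\le q(1+w)$.

\emph{Step 3: Strictness.}
Equality would force $\Lambda$ to have no jumps and $H=h$ on $\{\Delta=1\}$.
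Choose $t_0$ with $\Lambda(t_0)>0$ and $s(t_0)>0$. Then
\[
\E[\Delta e^\eta]=h\int\frac{s\,d\Lambda}{\Lambda}\ge h\,s(t_0)\int_0^{\Lambda(t_0)}\frac{dx}{x}=\infty,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
\emph{Step 1: The bound.}
Let $k=\log\E[\exp(\bfbeta^{*\top}\bfXs)\mid\bfX]$, which has all exponential moments by Jensen's inequality.
Write $d_1=\KL(P_{\bfX}\|\tilde P_{\bfX})$ and $d_2=\KL(\tilde P_{\bfX}\|P_{\bfX})$.
The mean of $\bfbeta^{*\top}\bfXs$ is $k-d_1$ under $P_{\bfX}$ and $k+d_2$ under $\tilde P_{\bfX}$.
Conditioning on $(\bfX,Y,\Delta)$ and using (B2),
\[
0=\bfbeta^{*\top}\bfu_{X^*}(\bfbeta^*)=u_k(1)-\E[\Delta d_1]-\E[\Delta\bar d_2(Y)],
\]
where $\bar d_2(t)$ is the $e^k$-weighted mean of $d_2$ in the risk set at $t$.
Lemma~\ref{lem:scale} now gives the first inequality in (a).
Under (B3), $d_1=K(\bfbeta^*)$ and $d_2=J(\bfbeta^*)-K(\bfbeta^*)$, which gives \eqref{eq:ceiling}.

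\emph{Step 2: A scalar family that exhausts Lemma~\ref{lem:scale}.}
Let $\xi$ be bounded and $T=\cE e^{-c\xi}$, and censor at the $q$-quantile of $T$.
Let $R_c$ be the population rank of $T$.
The score $u_\xi(1)$ equals
\[
D(c)=\E[\xi\ind(R_c\le q)]-\int_0^q\frac{\E[\xi e^\xi\ind(R_c\ge t)]}{\E[e^\xi\ind(R_c\ge t)]}\,dt .
\]
Almost surely, $R_c$ is continuous in $c$ and converges as $c\to\infty$ to the uniform rank that orders subjects by decreasing $\xi$, with ties broken by $\cE$.
By bounded convergence, $D$ is continuous on $[1,\infty]$.
Also $D(1)=0$, since the fitted model is then correct.
We claim that $\xi$ can be chosen with $D(\infty)$ arbitrarily close to $q\,\omega(q)$.

Consider $c=\infty$ and an event with $\xi=x$, where $x$ is not an atom.
Its risk set is $\{\xi\le x\}$.
With $m(x)=\E[e^\xi\ind(\xi\le x)]$, its contribution to the score is
\[
x-\frac{\E[\xi e^\xi\ind(\xi\le x)]}{m(x)}=\frac{1}{m(x)}\int_{-\infty}^x m(y)\,dy .
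\]
If $q=1$, take $\xi$ uniform on $[0,M]$.
The contribution is $1-x/(e^x-1)$, so $D(\infty)\to1$ as $M\to\infty$.

If $q<1$, put $h=1/(1+w)$.
With probability $1-q$, let $\xi=-(1+w)$.
With probability $q$, let $\xi$ be the minimum of $M$ and an exponential variable of rate $1-h$.
The events are then exactly the subjects with $\xi>0$.
Because $(1-q)e^{-1-w}=qw$ and $(1-h)/h=w$, we have $m=qw$ on $[-1-w,0]$ and $m(x)=qwe^{hx}$ on $[0,M)$.
Every event with $x<M$ therefore contributes
\[
\frac{qw/h+qw(e^{hx}-1)/h}{qwe^{hx}}=1+w .
\]
Events with $\xi=M$ contribute a nonnegative amount.
Hence $D(\infty)\ge q(1+w)(1-e^{-(1-h)M})$, which proves the claim.

\emph{Step 3: Attaining a given vector.}
If $J(\bfb)=0$, then $\bfb^\top\bfU=0$ almost surely and $\nabla K(\bfb)=\mathbf0$.
By \eqref{eq:additive}, it suffices to take $\bfbeta=\bfb$ and any bounded $\bfX$ with nonsingular covariance.

Otherwise, Step 2 and the intermediate value theorem give $\xi$ and a finite $c$ with $D(c)=qJ(\bfb)$.
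Put
\[
\bfX=\xi\,\frac{\nabla K(\bfb)}{J(\bfb)}+\boldsymbol\zeta,\qquad \bfbeta=c\,\bfb,
\]
where $\boldsymbol\zeta$ is independent of everything else and uniform on the unit ball of $\bfb^\perp$.
Then $\Var(\bfX)$ is nonsingular, $\bfb^\top\bfX=\xi$, and
$\bfu_X(\bfb)=D(c)\nabla K(\bfb)/J(\bfb)=q\nabla K(\bfb)$.
By \eqref{eq:additive}, $\bfbeta^*=\bfb$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:report}]
Put $\mathbf M=\bfB\Var(\bfXs)\bfB^\top$.
Since $\bfU$ is the residual from the linear regression of $\bfXs$ on $\bfX$,
\[
\bfB\Var(\bfU)\bfB^\top=\mathbf M-\mathbf M(\mathbf M+\bfS)^{-1}\mathbf M=(\mathbf M^{-1}+\bfS^{-1})^{-1}.
\]
Thus $Q=\E A^2$ with $A=\bfbeta^{*\top}\bfU$.
In the Gaussian case, $Q=J(\bfbeta^*)$.

In the symmetric case, $J(\bfbeta^*)=\E[A\sinh A]/\E[\cosh A]$.
Suppose $Q>0$, put $m=\sqrt Q\tanh\sqrt Q$, and let
\[
\phi(x)=\sqrt x\sinh\sqrt x-m\cosh\sqrt x=\sum_{k\ge0}\frac{2k-m}{(2k)!}x^k .
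\]
The coefficients change sign once, from negative to positive, and $\phi(Q)=0$.
All tail sums of the series at $x=Q$ are therefore nonnegative.
It follows that $\chi(x)=\phi(x)/(x-Q)$ has nonnegative Taylor coefficients and is nondecreasing on $[0,\infty)$.
Hence $\phi(x)\ge\chi(Q)(x-Q)$ and $\E\phi(A^2)\ge0$, that is, $J(\bfbeta^*)\ge m$.

Both bounds now follow from \eqref{eq:ceiling}.
Sharpness follows from Theorem~\ref{thm:ceiling}(b) with $p=1$ and Gaussian or symmetric two-point error.
\end{proof}

\section{Proof of Theorem 2}
\label{app:envelope}

\paragraph{Conventions.}
In this appendix and the next, put
\[
\eta=\bfbeta^\top\bfX,\qquad W=\log\cE,\qquad L=\log\Lambda_0(T)=W-\eta .
\]
Let $\E_{a,y}$ denote expectation when the law of $\eta$ is reweighted by $\exp(a\eta-e^{y+\eta})$.
Inside $\E_{a,y}$, the symbol $W$ stands for $y+\eta$.
Then $\E_{1,y}$ is conditional expectation given $L=y$, and $\E_{a,y}\eta$ is the risk-set mean at coefficient $a$.
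For $0\le a\le1$, (B4) gives
\begin{equation}
u_\eta(a)=\E\bigl[\Delta(\E_{1,L}\eta-\E_{a,L}\eta)\bigr]=\int_a^1\E\bigl[\Delta\Var_{a',L}(\eta)\bigr]\,da'.
\label{eq:var}
\end{equation}
The integrand is nonnegative and $\E W=\psi(1)$, so
\begin{equation}
u_\eta(a)\le u^\circ(a):=\psi(1)-\E[\E_{a,L}W],
\label{eq:complete}
\end{equation}
with equality under complete follow-up.

If $\eta\sim N(0,\tau^2)$, integration by parts gives
\begin{equation}
\E_{a,y}e^W=a-\frac{\E_{a,y}\eta}{\tau^2},\qquad
\Cov_{a,y}(\eta,e^W)+\frac{\Var_{a,y}(\eta)}{\tau^2}=1 .
\label{eq:stein}
\end{equation}
In particular, $\Var_{a,y}(\eta)<\tau^2$ in this case.

For $\lambda>0$ and a positive density $f$, define
\[
\cA_\lambda\phi(y)=\int_0^\infty\lambda e^{-\lambda x}\phi(y+x)\,dx,\qquad
\cD_\lambda\phi=\phi-\cA_\lambda\phi,\qquad
\langle\phi_1,\phi_2\rangle_f=\int\frac{\phi_1\phi_2}{f}.
\]
The associated norm $\|\cdot\|_f$ dominates the $L^1$ norm.
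The next lemma is what makes the bound uniform over covariate distributions.

\begin{lemma}
\label{lem:positive}
Let $f$ be a positive continuous density on $\R$, and let $\lambda,\mu>0$. If $\|\cD_\lambda f\|_f$ and $\|\cD_\mu f\|_f$ are finite, then $\langle\cD_\lambda f,\cD_\mu f\rangle_f>0$.
\end{lemma}

\begin{proof}
Since $\cA_\lambda f$ and $\cA_\mu f$ are densities, we must show that $\int(\cA_\lambda f)(\cA_\mu f)/f>1$.
Let $h=\cA_\lambda\cA_\mu f$, a positive $C^2$ density, and let $z=h'/h$.
The identity $\cA_\lambda\phi-(\cA_\lambda\phi)'/\lambda=\phi$ gives
\[
\cA_\lambda f=h\Bigl(1-\frac z\mu\Bigr),\qquad
\cA_\mu f=h\Bigl(1-\frac z\lambda\Bigr),\qquad
f=h\,\frac{(\lambda-z)(\mu-z)+z'}{\lambda\mu}.
\]
In particular $z<\min(\lambda,\mu)$, so we may define
\[
\Theta(y)=\int_0^{z(y)}\frac{dx}{(\lambda-x)(\mu-x)} .
\]
This function has the sign of $z$.
The three identities show that $1+\Theta'>0$ and
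\[
\frac{(\cA_\lambda f)(\cA_\mu f)}{f}=\frac{h}{1+\Theta'}\ge h(1-\Theta').
\]
Integrating by parts,
\[
\int_{y_0}^{y_1}\frac{(\cA_\lambda f)(\cA_\mu f)}{f}\ge\int_{y_0}^{y_1}h(1+z\Theta)+h(y_0)\Theta(y_0)-h(y_1)\Theta(y_1).
\]
Because $h$ is positive and integrable, we can send $y_0\to-\infty$ through points where $z>0$, and $y_1\to\infty$ through points where $z<0$.
The boundary terms are then positive.
Since $z\Theta$ is nonnegative and not identically zero, the full integral is at least $1+\int hz\Theta>1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:envelope}]
\emph{Step 1: The score equation.}
By \eqref{eq:additive}, $\beta u_{X^*}(a\beta)=u_\eta(a)-q\beta K'(a\beta)$.
By \eqref{eq:var}, this is positive at $a=0$ and negative at $a=1$.
So $\theta=\beta^*/\beta$ lies in $(0,1)$, and
\begin{equation}
qJ(\beta^*)=\theta\,u_\eta(\theta).
\label{eq:scalar}
\end{equation}
In view of \eqref{eq:complete}, inequality \eqref{eq:envelope} will follow from
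\begin{equation}
\E[\E_{\theta,L}W]>\psi(\theta).
\label{eq:goal}
\end{equation}

\emph{Step 2: Two expansions with positive coefficients.}
Let $g_a(x)=\exp(ax-e^x)/\Gamma(a)$.
Write $g=g_\theta$ and $\dot g(x)=\{x-\psi(\theta)\}g(x)$.
We claim that
\begin{equation}
\dot g=\sum_{j\ge0}\frac{\cD_{\theta+j}\,g}{\theta+j},\qquad
g_1-g=\sum_{k\ge1}c_k\,\cD_k g,\qquad
c_k=\frac{\Gamma(k+1-\theta)}{\Gamma(1-\theta)\,k!}>0,
\label{eq:series}
\end{equation}
where both series converge absolutely in $\|\cdot\|_g$.

For $\lambda>\theta$, the inequality $g(y+x)\le e^{\theta x}g(y)$, $x\ge0$, gives $\cA_\lambda g\le\lambda g/(\lambda-\theta)$.
Also $\cD_\lambda g=-\cA_\lambda(g')/\lambda$, and Cauchy--Schwarz gives $\{\cA_\lambda(g')\}^2\le(\cA_\lambda g)\,\cA_\lambda(g'^2/g)$.
Since $\int g'^2/g=\theta$, it follows that
\[
\|\cD_\lambda g\|_g^2\le\frac{\theta}{\lambda(\lambda-\theta)} .
\]
For $\lambda=\theta$ the norm is finite as well, because
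\[
\frac{\cA_\theta g(y)}{g(y)}=\theta\int_0^\infty\frac{\exp(-te^y)}{1+t}\,dt\le2+|y| .
\]
As $c_k=O(k^{-\theta})$, both series converge absolutely in $\|\cdot\|_g$, and hence in $L^1$.

We identify their sums by Fourier transformation.
For imaginary $s$, we have $\int e^{sx}g_a(x)\,dx=\Gamma(a+s)/\Gamma(a)$, and $\cD_\lambda$ multiplies the transform by $s/(s+\lambda)$.
So \eqref{eq:series} is equivalent to
\[
\psi(\theta+s)-\psi(\theta)=\sum_{j\ge0}\frac{1}{\theta+j}\,\frac{s}{s+\theta+j},\qquad
\frac{\Gamma(1+s)\Gamma(\theta)}{\Gamma(\theta+s)}-1=\sum_{k\ge1}c_k\frac{s}{s+k}.
\]
The first is the standard series for $\psi$.
For $\operatorname{Re}s>0$, the second follows by expanding $(1-x)^{\theta-1}$ in $s\int_0^1x^{s-1}(1-x)^{\theta-1}dx$.
It extends to imaginary $s$ by continuity.

\emph{Step 3: Mixing over the covariate.}
Let $\cS\phi(y)=\E\phi(y+\eta)$.
Put $f=\cS g$ and $f_1=\cS g_1$; the latter is the density of $L$.
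The operator $\cS$ commutes with $\cD_\lambda$, and Cauchy--Schwarz gives $\|\cS\phi\|_f\le\|\phi\|_g$.
We may therefore apply $\cS$ to \eqref{eq:series} and take inner products term by term:
\[
\langle\cS\dot g,\,f_1-f\rangle_f=\sum_{j\ge0}\sum_{k\ge1}\frac{c_k}{\theta+j}\,\langle\cD_{\theta+j}f,\cD_kf\rangle_f>0,
\]
by Lemma~\ref{lem:positive}.
Now $\int\cS\dot g=0$ and $\cS\dot g(y)/f(y)=\E_{\theta,y}W-\psi(\theta)$.
The left side is thus $\E[\E_{\theta,L}W]-\psi(\theta)$, which proves \eqref{eq:goal}.

\emph{Step 4: The converse.}
Fix $\theta\in(0,1)$ and let $\eta=\tau N$ with $N$ standard normal, so that $L=W-\tau N$.
By \eqref{eq:stein}, the variable $\E_{1,L}W-\E_{\theta,L}W$ lies in $[0,\tau^2]$.
Its mean $u^\circ(\theta)$ is therefore continuous in $\tau$ and tends to $0$ as $\tau\to0$.

Under $\E_{a,y}$, the density of $W$ is proportional to
\[
\exp\{(a+y/\tau^2)x-e^x-x^2/(2\tau^2)\}.
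\]
As $\tau\to\infty$ we have $L/\tau^2\to0$ almost surely, so $\E_{a,L}W\to\psi(a)$ for each $a>0$.
Fatou's lemma gives
\begin{equation}
\liminf_{\tau\to\infty}u^\circ(\theta)\ge\psi(1)-\psi(\theta).
\label{eq:flat}
\end{equation}
Hence $\theta u^\circ(\theta)$ takes every value in $(0,\Psi(\theta))$ as $\tau$ varies.
For any pair satisfying \eqref{eq:envelope} with $q=1$, some $\tau$ therefore solves \eqref{eq:scalar}, and we take $X=\tau N/\beta$.
\end{proof}

\section{Proof of Theorem 3}
\label{app:gauss}

\begin{proof}
\emph{Step 1: Reduction to one dimension.}
Center $\bfX$ and $\bfXs$, absorbing the shift into $\Lambda_0$.
Let $\mathbf m=\bfB\bfXs$ and $Z=\bfbeta^\top\mathbf m$.
Put $\tau^2=\Var(\eta)$ and $r=\Var(Z)/\tau^2\in(0,1)$, so that $v=(1-r)\tau^2$.

Regress $\mathbf m$ on $Z$ to write $\mathbf m=\mathbf dZ+\boldsymbol\zeta$.
By joint normality, $\boldsymbol\zeta$ is independent of $(Z,\eta,\cE,C)$.
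Therefore
\[
\bfB\,\bfu_{X^*}(\theta\bfB^\top\bfbeta)=\bfu_{m}(\theta\bfbeta)=\mathbf d\,u_Z(\theta).
\]
Also $Z-r\eta\sim N(0,rv)$ is independent of $(\eta,\cE,C)$, so \eqref{eq:additive} gives
\begin{equation}
u_Z(\theta)=r\{u_\eta(r\theta)-q\theta v\}.
\label{eq:uZ}
\end{equation}
By \eqref{eq:var} and \eqref{eq:stein}, this is positive at $\theta=0$ and negative at $\theta=1$.
Its zero $\theta\in(0,1)$ satisfies $\bcorr=\theta\bfbeta$ and $u_\eta(r\theta)=q\theta v$.

\emph{Step 2: The left inequality.}
For $a\in[0,1]$, put $\bar u(a)=u_\eta(a)/q$ and $\vartheta(a)=a+\bar u(a)/\tau^2$.
Then $\vartheta(1)=1$ and $\vartheta(r\theta)=\theta$.
The first identity in \eqref{eq:stein} gives
\begin{equation}
\E\bigl[\E_{a,L}e^W\mid\Delta=1\bigr]=\vartheta(a)-1+\E[\cE\mid\Delta=1]\le\vartheta(a),
\label{eq:mean}
\end{equation}
where the inequality holds because $\Delta$ is nonincreasing in $\cE$.
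The Cram\'er--Rao inequality for a location parameter gives $\Var_{a,y}(\eta)\ge1/(\E_{a,y}e^W+\tau^{-2})$.
By \eqref{eq:var}, \eqref{eq:mean} and Jensen's inequality,
\[
-\bar u'\ge\frac{1}{\vartheta+\tau^{-2}} .
\]
Rearranging, $-\bar u'\vartheta\ge1+\bar u'/\tau^2=\vartheta'$.
Divide by $\vartheta$ and integrate from $r\theta$ to $1$.
This yields $\theta v=\bar u(r\theta)\ge\log(1/\theta)$.

\emph{Step 3: Shape of the marginal survival function.}
Let $S(y)=\Prob(L\ge y)=\E\exp(-e^{y+\eta})$.
Completing the square gives
\begin{equation}
\E\exp(a\eta-e^{y+\eta})=e^{a^2\tau^2/2}S(y+a\tau^2).
\label{eq:shift}
\end{equation}
Let $\kappa_1,\kappa_2,\kappa_3$ be the first three cumulants of $\eta$ under $\E_{0,y}$.
Differentiating the logarithm of \eqref{eq:shift} at $a=0$,
\[
\tau^4(\log S)''(y)=\kappa_2-\tau^2<0,\qquad \tau^6(\log S)'''(y)=\kappa_3 .
\]
We show that $\kappa_3\le0$, an inequality of the type studied by \citet{ellis1976}.
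The density of $\eta$ under $\E_{0,y}$ is $e^{-V}$, where $V'(x)=e^{y+x}+x/\tau^2$ is convex.
The quadratic
\[
\Pi(x)=(x-\kappa_1)^2-\frac{\kappa_3}{\kappa_2}(x-\kappa_1)-\kappa_2
\]
has two real roots and is orthogonal to affine functions under this density.
Subtracting from $V'$ its secant through those roots leaves a function with the sign of $\Pi$.
Integration by parts then gives
\[
0\le\E_{0,y}[V'\Pi]=\E_{0,y}\Pi'=-\kappa_3/\kappa_2 .
\]
Thus $(\log S)''$ is negative and nonincreasing.

\emph{Step 4: The right inequality.}
Fix $a\in(0,1)$.
Let $W_a$ be a variable with the mixture law $\E\phi(W_a)=\E[\E_{a,L}\phi(W)]$.
By \eqref{eq:complete} and by \eqref{eq:mean} with complete follow-up,
\[
\E W_a=\psi(1)-u^\circ(a),\qquad \E e^{W_a}=\nu:=a+u^\circ(a)/\tau^2 .
\]
Both are finite, so $W_a$ is integrable.
By \eqref{eq:shift}, the density of $L$ is $e^{y+\tau^2/2}S(y+\tau^2)$, and for $x\ge0$,
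\[
M(x):=\E\exp\{-(e^x-1)e^{W_a}\}=\int e^{y+\tau^2/2}\,\frac{S(y+\tau^2)}{S(y+a\tau^2)}\,S(y+a\tau^2+x)\,dy .
\]
The ratio is log-concave in $y$, since $(\log S)''$ is nonincreasing and $a<1$.
The last factor is log-concave in $(x,y)$.
Marginals of log-concave functions are log-concave \citep{prekopa1973}, so $M$ is log-concave.
Since $M(0)=1$ and $M'(0+)=-\nu$, we have $M(x)\le e^{-\nu x}$.
Equivalently, $\E\exp(-te^{W_a})\le(1+t)^{-\nu}$ for $t\ge0$.

Now use $\log z=\int_0^\infty(e^{-t}-e^{-tz})\,dt/t$ and Fubini's theorem:
\[
\E W_a\ge\int_0^\infty\frac{e^{-t}-(1+t)^{-\nu}}{t}\,dt=\psi(\nu).
\]
The last equality is the same formula applied to a gamma variable of shape $\nu$.
Hence $u^\circ(a)\le\psi(1)-\psi(\nu)$.

Take $a=r\theta$.
By \eqref{eq:complete} and Step 1, $u^\circ(a)\ge q\theta v$, and so $\nu\ge r\theta+q\theta(1-r)\ge q\theta$.
As $\psi$ is increasing, $q\theta v\le\psi(1)-\psi(q\theta)$.

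\emph{Step 5: Sharpness.}
Take complete follow-up, fix $v$, and let $\tau\to\infty$.
Suppose that $\theta_0\in(0,1)$ satisfies $\theta_0v<\psi(1)-\psi(\theta_0)$.
By \eqref{eq:flat}, eventually $u^\circ(r\theta_0)\ge u^\circ(\theta_0)>\theta_0v$.
The zero of the decreasing function \eqref{eq:uZ} then exceeds $\theta_0$.
\end{proof}

\section{Proof of Theorem 4}
\label{app:order}

\begin{proof}
Let $C$ be the censoring variable on the rank scale and $G(t)=\Prob(C\ge t)$. Then
\begin{equation}
u_R(b)=\E[X^*\ind(R\le C)]-\int_0^1G(t)\,\bar X_R(b,t)\,dt,\qquad
\bar X_R(b,t)=\frac{\E[X^*e^{bX^*}\ind(R\ge t)]}{\E[e^{bX^*}\ind(R\ge t)]}.
\label{eq:rank}
\end{equation}
This score is strictly decreasing in $b$, because for small $t$ both $G(t)$ and the risk-set variance of $X^*$ are positive.

\emph{Step 1: Two monotone functions.}
Fix $b\ge0$, and define
\[
m(s)=\E[e^{bX^*}\mid R_\beta=s],\qquad \mu(s)=\E[X^*e^{bX^*}\mid R_\beta=s]/m(s).
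\]
For finite $\beta$, the law of $X$ given $R_\beta=s$ is its marginal law reweighted by $\exp(\beta x-t_se^{\beta x})$, with $t_s$ increasing in $s$.
It therefore decreases with $s$ in likelihood-ratio order, and it still does so after a further reweighting by $\E[e^{bX^*}\mid X=x]$.
For $\beta=\infty$ it is a point mass whose location is nonincreasing in $s$.

Integrating \eqref{eq:ordered} over $[0,b]$ shows that $\E[e^{bX^*}\mid X=x]$ is nondecreasing, so $m$ is nonincreasing.
The function $\mu$ is the mean of \eqref{eq:ordered} under the further reweighted law, so it is nonincreasing too.

\emph{Step 2: Comparing risk sets.}
Fix $t\in(0,1)$ and put $\phi(s)=m(s)\{\mu(s)-\bar X_{R_\beta}(b,t)\}$.
Then $\int_t^1\phi=0$, and hence $\phi(t)\ge0$.
For $s<t$, both factors of $\phi(s)$ are at least their nonnegative values at $t$, so $\phi(s)\ge\phi(t)$.
For $s>t$, either $\phi(s)\le0$, or both factors are positive and at most their values at $t$.
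In each case $\phi(s)\le\phi(t)$.

Let $k(s)=\Prob(R\ge t\mid R_\beta=s)$, so that $0\le k\le1$ and $\int_0^1k=1-t$. Then
\[
\int_0^1k\phi=\int_0^1\{k(s)-\ind(s\ge t)\}\{\phi(s)-\phi(t)\}\,ds\ge0 .
\]
Since $R\perp X^*\mid R_\beta$, this says that
\begin{equation}
\bar X_R(b,t)\ge\bar X_{R_\beta}(b,t).
\label{eq:compare}
\end{equation}
The case $b=0$ gives $\E[X^*\ind(R\le t)]\le\E[X^*\ind(R_\beta\le t)]$ for all $t$.
Substituting both inequalities into \eqref{eq:rank} yields $u_R(b)\le u_{R_\beta}(b)$ for every $b\ge0$.

Taking $R$ independent of everything else shows that $u_{R_\beta}(0)\ge0$, so $\beta^*(R_\beta)\ge0$.
For general $R$ and any $b>\beta^*(R_\beta)$, we then have $u_R(b)\le u_{R_\beta}(b)<0$.
This proves (a).

\emph{Step 3: Monotonicity and the ceiling.}
Let $0<\beta'<\beta<\infty$ and $\alpha=\beta'/\beta$.
Let $Z$ be an independent positive stable variable with $\E e^{-tZ}=\exp(-t^\alpha)$.
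Then $(\cE/Z)^\alpha$ is standard exponential, so $(\cE e^{-\beta X}/Z)^\alpha$ is a Cox event time with coefficient $\beta'$.
It is independent of $X^*$ given $R_\beta$.
Part (a) gives $\beta^*(R_{\beta'})\le\beta^*(R_\beta)$.

Next suppose that $R\perp X^*\mid X$, and construct $R_\infty$ from an independent $\cE$.
Since $X$ is a function of $R_\infty$, we have $R\perp X^*\mid R_\infty$.
Part (a) gives $\beta^*(R)\le\beta^\dagger$.

Finally, $R_\beta\to R_\infty$ almost surely as $\beta\to\infty$.
The first term of \eqref{eq:rank} therefore converges, and so does $\bar X_{R_\beta}(b,t)$ for each $t$.
For $b\ge0$, the latter convergence is monotone by \eqref{eq:compare}.
Hence $u_{R_\beta}(b)\to u_{R_\infty}(b)$.
The limit is positive for $0\le b<\beta^\dagger$, so $\beta^*(R_\beta)\to\beta^\dagger$.
\end{proof}

\end{document}
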